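\documentclass[10pt]{article}

\usepackage[margin = 1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{On bounds of Samuels and Feige type for strongly Rayleigh samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $B$ be a strongly Rayleigh random subset of a finite set, such as a sample without replacement, a uniform spanning tree, or a determinantal process with Hermitian kernel. Give the elements weights $w_i\ge 0$ and let $S=\sum_{i\in B}w_i$, with $\Exp(S)>0$. Let $\lambda$ be the largest value of $\Exp(S)-\Exp(S-w_i\mid i\in B)$ over elements of positive weight. It is shown that there is an absolute constant $K$ such that
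\[
\Prb(S<t)\,\ge\,\Exp\Big(\prod_{i\in B}(1-w_i/t)_+\Big)\,\ge\,\frac1e\, ,\quad\text{when }\, t\ge \Exp(S)+K\lambda\, .
\]
The first bound is attained, for every such $B$, by all weights in $\{0,t\}$, and the constant $1/e$ is best possible. The constant $K$ is not made explicit. For every $\delta\in(0,1]$ it is also shown that $\Prb(S<\Exp(S)+\delta\lambda)\ge\delta/256$. When the summands are independent, $\lambda$ is the largest of their means. Thus, in the stated range of $t$, the product bound of Samuels and the constant of Feige extend to negatively dependent sampling.
\end{abstract}

\section{Introduction, related work and main results}

We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. A random subset $B$ of $[n]$ is \emph{strongly Rayleigh} if its generating polynomial
\[
g(z_1,\ldots,z_n)=\Exp\Big(\prod_{i\in B}z_i\Big)
\]
does not vanish when all the $z_i$ have positive imaginary part. This class was introduced by Borcea, Br\"and\'en and Liggett~\cite{BBL}. It contains uniform samples without replacement, stratified samples, independent samples conditioned on their size, uniform spanning trees, and determinantal processes with Hermitian kernel. A \emph{population} is a list of weights $w_1,\ldots,w_n\ge0$. For $A\subseteq[n]$ we set
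\[
p_i=\Prb(i\in B)\, ,\qquad p(A)=\sum_{i\in A}p_i\, ,\qquad w(A)=\sum_{i\in A}w_i\, ,\qquad S=w(B)\, .
\]

How small can the probability be that $S$ stays below a threshold slightly larger than its mean, and which populations are the worst? Ai and Pelekis~\cite{AP} describe questions of this kind in terms of a smuggler, who gives the amount $w_i$ to agent $i$ and loses whatever the inspected agents carry. In their setting $B$ is a uniform $k$-subset and the weights take two values, so that $S$ is a multiple of a hypergeometric random variable. Here the loads are arbitrary, and the authorities may use any strongly Rayleigh inspection scheme.

Three special cases have been studied closely. The first is that of weights in $\{0,1\}$. Then $S$ is distributed as a sum of independent Bernoulli random variables; for the hypergeometric law this is a theorem of Vatutin and Mikhailov~\cite{VM}. Bounds on tails at or near the mean that apply to this case are given in~\cite{AKKP,AP,AAMM}.

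The second is that of a uniform sample from an arbitrary population. The tail at the mean is the subject of the Manickam--Mikl\'os--Singhi conjecture, which has recently been proved~\cite{FC,IKT,WL}, and of the conjecture of Aydinian and Blinovsky~\cite{AB} that two-valued populations are extremal. Thresholds above the mean lead to the fractional Erd\H{o}s matching conjecture~\cite{AFHRRS}; see~\cite{CSW,EMC} for recent progress.

The third is that of independent non-negative summands $X_1,\ldots,X_k$, with means $\mu_1\le\cdots\le\mu_k$. Samuels~\cite{Samuels} conjectured that, for $t>\sum_j\mu_j$,
\begin{equation}\label{samuels}
\Prb\Big(\sum_jX_j<t\Big)\,\ge\,\min_{0\le l<k}\ \prod_{j>l}\Big(1-\frac{\mu_j}{t-\mu_1-\cdots-\mu_l}\Big)\, .
\end{equation}
The term with $l=0$ comes from summands with values in $\{0,t\}$. Feige~\cite{Feige} proved that the left-hand side is at least $1/13$ when $t=\sum_j\mu_j+\mu_k$, and conjectured the constant $1/e$. His inequality was the main tool of Alon, Huang and Sudakov~\cite{AHS} for the second case. Feige's conjecture was proved in~\cite{FHWYZZ,NW}, and~\eqref{samuels} was proved by Ling~\cite{Ling}; see also Han and Nie~\cite{HN}. These proofs rely on independence.

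To state a dependent version, we need a substitute for the largest mean of a summand. The quantity $\max_ip_iw_i$ does not work. Indeed, let $B$ consist of one uniformly chosen element, and let $l$ of the weights be $0$ and the others $1$. Then $\Prb(S<\Exp(S)+l\max_ip_iw_i)=l/n$, which tends to $0$ for each fixed $l$. We use instead the expected weight that an element displaces by entering the sample:
\begin{equation}\label{deflambda}
\lambda_i=\Exp(S)-\Exp(S-w_i\mid i\in B)\, ,\qquad \lambda=\max\{\lambda_i\,:\,p_iw_i>0\}\, .
\end{equation}
This parameter depends only on the weights and on the inclusion probabilities of elements and pairs. Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $K$ with the following property. Let $B$ be strongly Rayleigh, and let the weights be non-negative with $\Exp(S)>0$. If\, $t\ge\Exp(S)+K\lambda$, then
\[
\Prb(S<t)\,\ge\,\Exp\Big(\prod_{i\in B}(1-w_i/t)_+\Big)\,\ge\,\frac1e\, .
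\]
Equality holds in the first inequality if and only if no $i$ with $p_i>0$ has $0<w_i<t$.
\end{theorem}

For weights in $[0,t]$, the first inequality says that the tail $\Prb(S\ge t)$ can only grow when the weights are rounded to $0$ or $t$, independently and without bias. Three examples show the size of $\lambda$.

\begin{itemize}
\item Finitely supported independent summands are obtained by taking one element for each value of each $X_j$. The polynomial $g$ is then a product of linear forms, and $\lambda=\max_j\Exp(X_j)$.
\item For a uniform $k$-subset we have $\lambda\le \frac1n w([n])+\frac kn\max_iw_i$.
\item For a uniform spanning tree of the complete graph on $N$ vertices we have $\lambda\le 2L/N$, where $L$ is the largest total weight of the edges at a vertex.
\end{itemize}

The constant $1/e$ cannot be increased, whatever the value of $K$. To see this, include each of $n$ elements of weight $1$ independently with probability $1/(n+K)$, take $t=1$, and let $n\to\infty$.

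Theorem~\ref{main} has two consequences in more familiar form. The first is the product bound of Samuels, with the means replaced by the reciprocal roots of a polynomial. The second compares an arbitrary population with a two-valued one, in the spirit of~\cite{AB}.

\begin{corollary}\label{cor}
Let $B$ be strongly Rayleigh, let the weights lie in $[0,t]$ with $\Exp(S)>0$, and let $K$ be as in Theorem~\ref{main}.
\begin{enumerate}
\item There are positive numbers $\mu_1,\ldots,\mu_k$ such that $\Exp\big(\prod_{i\in B}(1-zw_i)\big)=\prod_j(1-z\mu_j)$ for all $z$. If\, $t\ge\sum_j\mu_j+K\max_j\mu_j$, then
\[
\Prb(S<t)\,\ge\,\prod_j\Big(1-\frac{\mu_j}{t}\Big)\, .
\]
\item If\, $t\ge\Exp(S)+K\lambda$ and $w([n])\le lt$ for an integer $l\le n$, then there is a set $A$ of $l$ elements such that $\Prb(S\ge t)\le\Prb(B\cap A\neq\emptyset)$.
\end{enumerate}
\end{corollary}

For independent summands the $\mu_j$ are the non-zero means. For a hypergeometric random variable they are the Bernoulli parameters of Vatutin and Mikhailov. For a determinantal process with kernel $M$ they are the non-zero eigenvalues of $M\operatorname{diag}(w)$. For a uniform sample, the bound in the second part is a hypergeometric tail; that instance belongs to the fractional Erd\H{o}s matching problem, and we do not claim it as new.

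Closer to the mean we obtain an explicit bound.

\begin{theorem}\label{main2}
Let $B$ be strongly Rayleigh, and let the weights be non-negative with $\Exp(S)>0$. Then, for every $\delta\in(0,1]$,
\[
\Prb(S<\Exp(S)+\delta\lambda)\,\ge\,\frac{\delta}{256}\, .
\]
\end{theorem}

The order in $\delta$ is optimal, since a single element with $p_1=1/(1+\delta)$ gives the probability $\delta/(1+\delta)$. We are not aware of an earlier inequality of this kind for general strongly Rayleigh samples, with any constant.

The proof of Theorem~\ref{main} uses compactness and gives no numerical value of $K$. In particular, for independent summands it does not recover the full range of~\eqref{samuels}. We do not know whether $K=1$ is admissible.

The argument has three steps. We show that a sequence of counterexamples, suitably scaled, has an infinitely divisible limit without negative jumps. A sharp inequality for such limits (Theorem~\ref{idtheorem}) forces the limit to be a scaled Poisson law or a constant. Near these laws we compare the two sides directly, with errors that are small relative to their difference (Lemma~\ref{local}).

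\section{Auxiliary results}

This section contains the three tools that we need: a coupling, a cumulant estimate for bounded weights, and an inequality for infinitely divisible laws.

\subsection{Strongly Rayleigh samples}

\begin{theorem}[Borcea, Br\"and\'en, Liggett~\cite{BBL}]\label{bbl}
Let $B$ be strongly Rayleigh and let $A\subseteq[n]$. Then $B\cap A$ is strongly Rayleigh, and so is $B$ conditioned on $B\cap A=\emptyset$, when this event has positive probability. Moreover, $B$ is negatively associated: an increasing function of $B\cap A$ and an increasing function of $B\setminus A$ have non-positive covariance.
\end{theorem}

We may therefore discard the elements with $p_iw_i=0$, and we do so whenever $\lambda$ is involved. For $i\ne j$ put $c_{ij}=p_ip_j-\Prb(i,j\in B)\ge0$. Then
\begin{equation}\label{lambda}
\lambda_i=p_iw_i+\frac1{p_i}\sum_{j\ne i}c_{ij}w_j\, .
\end{equation}
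So $\lambda\ge p_iw_i>0$, and lowering weights does not increase $\lambda$. For $A\subseteq[n]$ and $i\in A$ we also get
\begin{equation}\label{second}
\Var(w(B\cap A))\le\sum_{j\in A}p_jw_j^2\qquad\text{and}\qquad \Cov\big(\mathbf 1_{\{i\in B\}},w(B\cap A)\big)\ge p_i(w_i-\lambda)\, .
\end{equation}
If the weights are at most $1$, repeated use of negative association gives
\begin{equation}\label{product}
\Exp\Big(\prod_{j\in B\cap A}(1-w_j)\Big)\le\prod_{j\in A}(1-p_jw_j)\le \exp\Big(-\sum_{j\in A}p_jw_j\Big)\, .
\end{equation}

Let $B_i$ have the law of $B\setminus\{i\}$ given $i\in B$. By negative association, $B_i$ is stochastically dominated by $B\setminus\{i\}$. Strassen's theorem~\cite{Strassen} thus provides a coupling in which
\begin{equation}\label{coupling}
B_i\subseteq B\qquad\text{and}\qquad \Exp\big(w(B\setminus B_i)\big)=\lambda_i\le\lambda\, .
\end{equation}
This is the usual coupling in the Stein--Chen method~\cite{BHJ}, and the next lemma is a version of that method for generating functions.

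\begin{lemma}\label{poisson}
Let $D\subseteq[n]$, and let $z_1,\ldots,z_n$ be complex numbers with $|z_j|\le1$ and $|1-z_j|\le Lw_j$. Put $c=\sum_{i\in D}p_i(z_i-1)$. Then
\[
\Big|\Exp\Big(\prod_{j\in B}z_j\Big)-e^{c}\,\Exp\Big(\prod_{j\in B\setminus D}z_j\Big)\Big|\,\le\, L\lambda\sum_{i\in D}p_i|1-z_i|\, .
\]
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$ let
\[
\Phi(\theta)=\Exp\Big(\prod_{j\in B\cap D}\big(1+\theta(z_j-1)\big)\prod_{j\in B\setminus D}z_j\Big)\, ,
\]
and define $\Phi_i$ in the same way with $B_i$ in place of $B$. Then $\Phi'=\sum_{i\in D}p_i(z_i-1)\Phi_i$. The factor indexed by $j$ lies in the unit disc, within distance $Lw_j$ of $1$. Hence~\eqref{coupling} gives $|\Phi_i-\Phi|\le L\lambda$. Since $c$ has non-positive real part, the derivative of $e^{c(1-\theta)}\Phi(\theta)$ has modulus at most $L\lambda\sum_{i\in D}p_i|1-z_i|$. Integrating over $[0,1]$ finishes the proof.
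\end{proof}

We also need to know how much the rest of the sample gains when a set is avoided.

\begin{lemma}\label{avoid}
Let $D\subseteq[n]$ and $T=w(B\setminus D)$. Suppose that the event $E=\{B\cap D=\emptyset\}$ has positive probability, and that $w_i\ge\theta>0$ for all $i\in D$. Then
\[
0\,\le\,\Exp(T\mid E)-\Exp(T)\,\le\,\frac{\lambda}{\Prb(E)}\cdot\min\Big\{p(D),\frac{\Exp(T)}{\theta}\Big\}\, .
\]
\end{lemma}
\begin{proof}
Let $N=|B\cap D|$. The difference in question equals $-\Cov(T,\mathbf 1_{\{N\ge1\}})/\Prb(E)$. Both $\mathbf 1_{\{N\ge1\}}$ and $N-\mathbf 1_{\{N\ge1\}}$ are increasing functions of $B\cap D$, so
\[
0\le-\Cov(T,\mathbf 1_{\{N\ge1\}})\le-\Cov(T,N)=\sum_{i\in D,\,j\notin D}c_{ij}w_j\, .
\]
By~\eqref{lambda}, summing first over $j$ gives at most $\lambda p(D)$. Summing first over $i$ gives at most $\lambda\Exp(T)/\theta$, because $\theta\sum_{i\in D}c_{ij}\le\sum_{i\in D}c_{ij}w_i\le p_j\lambda$.
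\end{proof}

\subsection{Bounded weights}

In this subsection $B$ is strongly Rayleigh, the weights lie in $[0,\Delta]$ with $\Delta>0$, and $Y=S-\Exp(S)$ has variance $\sigma^2$. The reflection argument in the next proof is due to Michelen and Sahasrabudhe~\cite{MS}. It is followed by the classical coefficient bound for typically real functions.

\begin{lemma}\label{cumulants}
We have $\Exp(Y^4)\le3\sigma^4+8\Delta^2\sigma^2$. Moreover, for real $\tau$ with $\Delta|\tau|\le1$,
\[
\Exp(e^{\ii\tau Y})=\exp\big(-\sigma^2\tau^2/2+\zeta\big)\, ,\quad\text{where }\,|\zeta|\le2\Delta\sigma^2|\tau|^3\, .
\]
In particular, $Y/\sigma$ is asymptotically standard normal along any sequence with $\sigma/\Delta\to\infty$.
\end{lemma}
\begin{proof}
We may assume that $\Delta=1$ and that all weights are positive. If $0<\Imag z<\pi$, then each $e^{zw_i}$ lies in the upper half-plane, so $\Exp(e^{zS})\ne0$. By conjugation, and by positivity on the real line, $\Lambda(z)=\log\Exp(e^{zY})$ is analytic in the strip $|\Imag z|<\pi$. Its real part $U(x,y)$, where $z=x+\ii y$, satisfies $U(x,y)\le U(x,0)$.

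Fix $b\in(0,\pi/2)$ and consider the harmonic function $U(x,y)-U(x,2b-y)$ on $0\le y\le b$. It is non-negative for $y=0$ and zero for $y=b$. It tends to $0$ uniformly as $x\to\pm\infty$, because one exponential then dominates $\Exp(e^{zY})$. By the maximum principle it is non-negative, so its $y$-derivative at $y=b$ is non-positive. As $U_y=-\Imag\Lambda'$, this shows that $\Imag\Lambda'(z)\ge0$ for $0<\Imag z<\pi/2$.

Let $\kappa_j$ be the cumulants of $Y$. For $j\ge1$ we have
\[
\frac{\kappa_{j+1}}{j!}\Big(\frac32\Big)^j=\frac2\pi\int_0^\pi\Imag\Lambda'\big(\tfrac32e^{\ii\varphi}\big)\sin(j\varphi)\,d\varphi\, .
\]
Since $|\sin(j\varphi)|\le j\sin\varphi$ on $[0,\pi]$, it follows that $|\kappa_{j+1}|\le j\cdot j!\,(2/3)^{j-1}\sigma^2$. The case $j=3$ gives the first claim. For the second, note that $|\Lambda(\ii\tau)+\sigma^2\tau^2/2|\le\sigma^2\tau^2\sum_{j\ge2}(2|\tau|/3)^{j-1}\le2\sigma^2|\tau|^3$.
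\end{proof}

As in~\cite{AP}, a lower bound on the mean absolute deviation now yields a tail bound. The use of the fourth moment in Feige's problem is due to He, Zhang and Zhang~\cite{HZZ}.

\begin{lemma}\label{bounded}
For every $\delta\in(0,1]$ we have
\[
\Exp(Y_-)\,\ge\,\frac{\sigma^2}{2\sqrt{3\sigma^2+8\Delta^2}}\qquad\text{and}\qquad\Prb(Y<\delta\Delta)\,\ge\,\frac\delta{20}\, .
\]
\end{lemma}
\begin{proof}
We may assume that $\sigma>0$. H\"older's inequality gives $\sigma^6\le(\Exp|Y|)^2\,\Exp(Y^4)$, and $\Exp|Y|=2\Exp(Y_-)$. This proves the first bound.

Let $F=\Prb(Y<\delta\Delta)$. By the Cauchy--Schwarz inequality, $F\ge(\Exp Y_-)^2/\sigma^2$. If $\sigma\ge2\Delta$, this gives $F\ge\sigma^2/(12\sigma^2+32\Delta^2)\ge1/20$. If $\sigma<2\Delta$, we may assume that $F\le1/2$. Then $\Exp(Y_-)=\Exp(Y_+)\ge\delta\Delta/2$, and also $\Exp(Y_-)\ge\sigma^2/(2\sqrt{20}\,\Delta)$. Multiplying these two bounds gives $F\ge\delta/(4\sqrt{20})\ge\delta/20$.
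\end{proof}

\subsection{Infinitely divisible distributions}

Let $\sigma\ge0$, and let $\nu$ be a measure on $(0,\infty)$ with $\int\min\{v,v^2\}\,d\nu<\infty$. We write $Z\sim\mathrm{ID}(\sigma,\nu)$ if
\[
\Exp(e^{\ii\tau Z})=\exp\Big(-\frac{\sigma^2\tau^2}2+\int(e^{\ii\tau v}-1-\ii\tau v)\,d\nu(v)\Big)\, .
\]
We use the following standard facts; see~\cite{Sato}. The variable $Z$ has mean $0$, it is unbounded above unless it is identically $0$, and $\Exp(e^{-\theta Z})<\infty$ for $\theta\ge0$. Let $\Prb_\theta$ be the measure with density proportional to $e^{-\theta Z}$. Under $\Prb_\theta$, the variable $Z-\Exp_\theta(Z)$ has law $\mathrm{ID}(\sigma,\nu_\theta)$, where $d\nu_\theta=e^{-\theta v}d\nu$. For $\theta>0$ its variance is $\sigma^2+\int v^2d\nu_\theta<\infty$.

The inequality below is a continuous counterpart of the deletion bounds in~\cite{HN,Ling}, from which we borrow the idea of tracking a tail conditional expectation. Estimate~\eqref{stein} plays the role of the exchange inequalities in~\cite{IKT,WL}. We give a proof by exponential tilting, which also identifies the case of equality.

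\begin{theorem}\label{idtheorem}
Let $Z\sim\mathrm{ID}(\sigma,\nu)$ be not identically $0$. Let $y\ge0$ and $R=\Exp(y-Z\mid Z<y)$. Then
\[
\Prb(Z<y)\,\ge\,\exp(y/R-1)\, .
\]
If equality holds, then $\sigma=0$ and $\nu$ is a point mass at $R$ of size $1-y/R$.
\end{theorem}
\begin{proof}
Let $A=\{Z<y\}$, so that $0<\Prb(A)<1$. For $\theta\ge0$ define
\[
F(\theta)=\Prb_\theta(A)\, ,\qquad R(\theta)=y-\Exp_\theta(Z\mid A)\, ,\qquad M(\theta)=\Exp_\theta(Z)-\Exp_\theta(Z\mid A)\, .
\]
These functions are positive and continuous. We have $R(0)=R$, $M(0)=R-y$, and $F(\theta)\to1$ as $\theta\to\infty$. For $\theta>0$, differentiation gives
\[
(\log F)'(\theta)=M(\theta)\, ,\qquad R'(\theta)=\Var_\theta(Z\mid A)\, ,\qquad M'(\theta)=\Var_\theta(Z\mid A)-\Var_\theta(Z)\, .
\]
By Gaussian integration by parts and the Mecke formula for Poisson processes,
\begin{equation}\label{stein}
-\Cov_\theta\big(Z,(y-Z)_+\big)=\sigma^2F(\theta)+\int v\,\Exp_\theta\big(\min\{v,(y-Z)_+\}\big)\,d\nu_\theta(v)\,\le\, F(\theta)\Var_\theta(Z)\, .
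\end{equation}
The left-hand side equals $F(\theta)\big(\Var_\theta(Z\mid A)+M(\theta)R(\theta)\big)$. Hence $-M'(\theta)\ge M(\theta)R(\theta)>0$. Since $R(\theta)$ is non-decreasing,
\[
-\log\Prb(A)=\int_0^\infty M(\theta)\,d\theta\,\le\int_0^\infty\frac{-M'(\theta)}{R(\theta)}\,d\theta\,\le\,\frac{M(0)}{R}=1-\frac yR\, .
\]

Suppose that equality holds. Then $R(\theta)$ is constant, so $Z=y-R$ almost surely on $A$. In particular $Z$ has an atom, and $\sigma=0$. Equality in~\eqref{stein} shows that $\nu((R,\infty))=0$. Suppose that $\nu$ charges a compact interval $I\subset(0,R)$. Adding to $Z$ one more independent jump, drawn from the normalized restriction of $\nu$ to $I$, gives a law that is absolutely continuous with respect to that of $Z$. So $Z$ would charge $(y-R,y)$, which it does not. Thus $\nu$ is a point mass at $R$, of size $m$ say. The least value of $Z$ is then $-mR=y-R$, as claimed.
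\end{proof}

\section{Proof of Theorem~\ref{main}}

We scale so that $t=1$. Replacing $w_i$ by $\min\{w_i,1\}$ changes neither side of the first inequality, and increases neither $\Exp(S)$ nor $\lambda$. So in this section $w_i\in(0,1]$ and $p_i>0$ for all $i$. We put
\[
\mu=\Exp(S)\, ,\qquad\eta=1-\mu\, ,\qquad\Pi=\Exp\Big(\prod_{i\in B}(1-w_i)\Big)\, .
\]
Lemma~\ref{poisson}, with $D=[n]$ and $z_j=1-w_j$, gives $\Pi\ge e^{-\mu}-\lambda\mu$. When $\eta\ge3\lambda$, this is at least $(1+\eta)/e-\lambda\ge1/e$. This proves the second inequality of the theorem for $K\ge3$.

If all weights equal $1$, then $\Prb(S<1)=\Pi$. It remains to show that in all other cases $\Prb(S<1)>\Pi$, provided that $\eta/\lambda$ is large enough. Suppose that this fails. Then there is a sequence of samples and populations, indexed by $r$, in each of which some weight is less than $1$, and such that
\begin{equation}\label{counter}
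\eta>0\, ,\qquad\lambda/\eta\to0\, ,\qquad\Prb(S<1)\le\Pi\le e^{\eta-1}\, .
\end{equation}
The last inequality is~\eqref{product}. We mostly omit the index $r$, and we pass to subsequences freely. Asymptotic notation refers to $r\to\infty$, and inequalities are asserted for large $r$.

We first locate the scale on which $S$ fluctuates. Let $s$ be the least number such that $s\ge\eta$ and $p(\{i:w_i>s\})\le1/8$. Then $s\le1$ and $\lambda/s\to0$. Moreover,
\begin{equation}\label{alternative}
s=\eta\qquad\text{or}\qquad p(\{i:w_i\ge s\})>1/8\, .
\end{equation}
We may assume that $s\to s_0\in[0,1]$ and $\eta/s\to h\in[0,1]$. Let $\nu_r$ be the measure that places mass $p_i$ at $w_i/s$, for each $i$. For $\varepsilon>0$ put
\[
T_\varepsilon=w(\{i\in B:w_i\le\varepsilon s\})\, ,\qquad Y_\varepsilon=(T_\varepsilon-\Exp(T_\varepsilon))/s\, .
\]

\begin{lemma}\label{tight}
There is a constant $C$ such that, for each fixed $\varepsilon\in(0,1]$ and all large $r$,
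\[
\Var(Y_\varepsilon)\le C\qquad\text{and}\qquad\int_{(\varepsilon,\infty)}\min\{v,v^2\}\,d\nu_r\le C\, .
\]
\end{lemma}
\begin{proof}
We begin with $\varepsilon=1$. Let $I=\int_{(1,\infty)}v\,d\nu_r$. If $s_0>0$, it suffices to note that $I\le1/s$ and, by~\eqref{second}, $\Var(Y_1)\le1/s^2$. If $s_0=0$, then $\eta\to0$. Since $1=\Exp(T_1)+sI+\eta$, we get from~\eqref{counter} that
\[
\Prb(Y_1\le I)\le\Prb(T_1<1)\le\Prb(S<1)+\frac18\le\frac1e+\frac18+o(1)\le0.495\, .
\]
If $\Var(Y_1)\to\infty$ along a subsequence, Lemma~\ref{cumulants} would give $\Prb(Y_1\le0)\to1/2$ there, which is impossible. So $\Var(Y_1)$ is bounded, and then Chebyshev's inequality shows that $I$ is bounded.

Now let $\varepsilon<1$ and $J=\int_{(\varepsilon,1]}v^2d\nu_r$. Once $\lambda\le\varepsilon s/2$, the two bounds in~\eqref{second} give
\[
\Var(Y_1-Y_\varepsilon)\le J\qquad\text{and}\qquad\Cov(Y_1-Y_\varepsilon,Y_1)\ge J/2\, .
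\]
By the Cauchy--Schwarz inequality, $J\le4\Var(Y_1)$. Hence $\Var(Y_\varepsilon)\le9\Var(Y_1)$.
\end{proof}

The next lemma shows that the population splits into heavy elements of nearly equal weight and light elements whose sampled total is nearly constant. Given $D\subseteq[n]$, we use the notation
\[
T=w(B\setminus D)\, ,\quad a=\Exp(T)\, ,\quad x=1-a\, ,\quad d_i=1-\frac{w_i}x\, ,\quad d=\sum_{i\in D}p_i|d_i|\, ,\quad u=\frac{a\eta}{x}=\frac\eta x-\eta\, .
\]
Note that $x=\eta+\sum_{i\in D}p_iw_i\ge\eta>0$.

\begin{lemma}\label{structure}
Along a subsequence, one can choose $D$ so that $w_i\ge x/800$ for $i\in D$, $w_i\le x/200$ for $i\notin D$, and
\[
\Var(T)/x^2\to0\, ,\qquad d\to0\, ,\qquad u\to0\, .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{tight} and a diagonal argument, there is a measure $\nu$ with $\int\min\{v,v^2\}\,d\nu<\infty$ such that $\nu_r\to\nu$ weakly on $(\varepsilon,\infty)$ whenever $\varepsilon>0$ is not an atom of $\nu$. We may also assume that, for these $\varepsilon$,
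\[
\int_{(\varepsilon,\infty)}v\,d\nu_r\ \to\ \int_{(\varepsilon,\infty)}v\,d\nu+\beta\, .
\]
Here $\beta\ge0$ is the part of the mean that escapes to infinity, and it does not depend on $\varepsilon$. Choose non-atoms $\varepsilon_j\downarrow0$. After passing to subsequences in $r$ and in $j$, we have $\Var(Y_{\varepsilon_j})\to\sigma_j^2$ as $r\to\infty$, and $\sigma_j\to\sigma$ as $j\to\infty$.

Fix $\tau\in\mathbb R$. Apply Lemma~\ref{poisson} to the numbers $z_l=e^{\ii\tau w_l/s}$ and to the set of elements heavier than $\varepsilon_js$. The error is at most $2|\tau|(\lambda/s)\,\nu_r((\varepsilon_j,\infty))$, which tends to $0$ for fixed $j$. Therefore
\[
\Exp\big(e^{\ii\tau(S-\mu)/s}\big)=\exp\Big(\int_{(\varepsilon_j,\infty)}(e^{\ii\tau v}-1-\ii\tau v)\,d\nu_r\Big)\cdot\Exp\big(e^{\ii\tau Y_{\varepsilon_j}}\big)+o(1)\, .
\]
We estimate the last expectation by Lemma~\ref{cumulants} with $\Delta=\varepsilon_j$, and let first $r\to\infty$ and then $j\to\infty$. It follows that $(S-\mu)/s$ converges in law to $Z-\beta$, where $Z\sim\mathrm{ID}(\sigma,\nu)$. Equivalently, $(1-S)/s$ converges in law to $y-Z$, where $y=h+\beta$. So~\eqref{counter} gives
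\begin{equation}\label{limit}
\Prb(Z<y)\,\le\,\liminf\Prb(S<1)\,\le\,\exp(s_0h-1)\, .
\end{equation}

Suppose first that $Z$ is identically $0$. Then $\nu=0$, so~\eqref{alternative} forces $h=1$. Now~\eqref{limit} gives $s_0=1$, which means that $\mu\to0$. Take $D=\{i:w_i>1/400\}$. Then $x\to1$, while $\Var(T)$, $d$ and $u$ are all $O(\mu)$.

Otherwise, let $R=\Exp(y-Z\mid Z<y)$. Since $S\ge0$, we have $s_0(y-Z)\le1$ almost surely, and hence $s_0R\le1$. By Theorem~\ref{idtheorem} and~\eqref{limit},
\[
s_0h\,\ge\,\frac yR\,=\,\frac hR+\frac\beta R\,\ge\,s_0h+\frac\beta R\, .
\]
Thus $\beta=0$, $h/R=s_0h$, and equality holds in Theorem~\ref{idtheorem}. So $\sigma=0$, and $\nu$ is a point mass at $R$ of size $1-h/R$.

Take $D=\{i:w_i>Rs/400\}$. Then $x/s\to h+R(1-h/R)=R$, which gives the bounds on the weights. On $(R/400,\infty)$ the measures $\nu_r$ converge to $\nu$ together with their first moments, so $d\to0$. Also $u\to h/R-s_0h=0$. Finally, $\nu$ has no mass in $(0,R/400]$, so~\eqref{second} gives $\Var(T-T_{\varepsilon_j})=o(s^2)$ for each large $j$. Hence $\limsup\Var(T)/s^2\le\sigma_j^2$, and $\sigma_j\to0$.
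\end{proof}

For the populations in Lemma~\ref{structure}, the quantities $\Prb(S<1)$ and $\Pi$ can be arbitrarily close, so a limit theorem cannot order them. The following lemma does. It contradicts~\eqref{counter}, and thereby completes the proof of Theorem~\ref{main}.

\begin{lemma}\label{local}
Along the subsequence of Lemma~\ref{structure}, we have $\Prb(S<1)>\Pi$ for all large $r$.
\end{lemma}
\begin{proof}
Put $m=p(D)$, $\ell=\lambda/x$ and $\gamma=\sum_{i\in D}p_id_i$. Then $|\gamma|\le d$, $\ell\to0$, and $a\ell=u\lambda/\eta=o(u)$. From $\sum_{i\in D}p_iw_i=x-\eta$ we obtain the identities
\begin{equation}\label{identities}
m=1-\frac\eta x+\gamma\qquad\text{and}\qquad\sum_{i\in D}p_i(1-w_i)=a+\gamma-u\, .
\end{equation}
In particular $m\le1+o(1)$. Let $E=\{B\cap D=\emptyset\}$ and $q=\Prb(E)$. Lemma~\ref{poisson}, with $z_j=0$ on $D$ and $z_j=1$ elsewhere, gives $q\ge e^{-m}-800\ell m\ge1/3$.

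\medskip
\noindent\emph{An upper bound on $\Pi$.} For $\theta\in[0,1]$ let $Q(\theta)=\Exp\big(\prod_{j\in B\cap D}\theta(1-w_j)\big)$, so that $Q(\theta)\ge Q(0)=q$. In the coupling~\eqref{coupling}, Markov's inequality shows that $B_i\cap D\neq B\cap D$ with probability at most $800\ell$. Hence
\[
Q'(\theta)=\sum_{i\in D}p_i(1-w_i)\,\Exp\Big(\prod_{j\in B_i\cap D}\theta(1-w_j)\Big)\le(a+\gamma-u)(1+2400\ell)\,Q(\theta)\, .
\]
Negative association and~\eqref{product} give $\Pi\le e^{-a}Q(1)$. It follows that $\log(\Pi/q)\le\gamma-u+2400\ell(a+d)$. Since $d$ and $u$ tend to $0$, we conclude that
\begin{equation}\label{upper}
\Pi/q\,\le\,1+\gamma-u+o(d+u)\, .
\end{equation}

\medskip
\noindent\emph{A lower bound on $\Prb(S<1)$.} We count only the samples that meet $D$ at most once. For $i\in D$, the inclusion $B_i\subseteq B$ gives
\[
\Prb(B\cap D=\{i\},\ S<1)\,\ge\,p_i\,\Prb(E,\ T<1-w_i)\, .
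\]
Let $b=(\Exp(T\mid E)-a)/x$, and let $Y$ have the law of $(T-a)/x-b$ given $E$. Then
\begin{equation}\label{lower}
\Prb(S<1)/q\,\ge\,\Prb(Y<1-b)+\sum_{i\in D}p_i\,\Prb(Y<d_i-b)\, .
\end{equation}
Lemma~\ref{avoid} gives $0\le b\le3\ell\min\{m,800a/x\}$. Using the first term when $a\ge1/2$ and the second when $a<1/2$, we find that $b=O(a\ell)=o(u)$. The variable $Y$ has mean $0$, and its variance $V$ satisfies $V\le3\Var(T)/x^2\to0$. By Theorem~\ref{bbl}, Lemma~\ref{bounded} applies to $Y$ with $\Delta=1/200$.

We claim that
\begin{equation}\label{claim}
\Prb(Y<z)\,\ge\,z+\frac{|z|}{800}+8V\, ,\quad\text{for all }\,z\le1-\frac1{800}\, .
\end{equation}
For small $V$, Lemma~\ref{bounded} gives $\Exp(Y_-)\ge V/(6\Delta)\ge32V$. So the event $\{Y<-16V\}$ contributes at least $16V$ to $\Exp(Y_-)$, and the Cauchy--Schwarz inequality yields $\Prb(Y<-16V)\ge256V$. There are four ranges of $z$ to consider.
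\begin{itemize}
\item If $z\le-16V$, the right-hand side of~\eqref{claim} is non-positive.
\item If $-16V<z\le0$, the left-hand side is at least $256V$ and the right-hand side is at most $8V$.
\item If $0<z\le1/80$, Lemma~\ref{bounded} gives $\Prb(Y<z)\ge\min\{10z,1/20\}\ge4z$. Averaging this with the bound $256V$ proves~\eqref{claim}.
\item If $z>1/80$, the left-hand side is at least $1-6400V$ by Chebyshev's inequality, and the right-hand side is at most $1-800^{-2}+8V$. This suffices because $V\to0$.
\end{itemize}

Since $d_i-b\le1-1/800$, we may use~\eqref{claim} in each term of the sum in~\eqref{lower}. Chebyshev's inequality also gives $\Prb(Y<1-b)\ge1-2V$. Thus
\[
\Prb(S<1)/q\,\ge\,1+\gamma+\frac d{800}+(8m-2)V-2mb\, .
\]

\medskip
\noindent\emph{Comparison.} Subtracting~\eqref{upper}, we arrive at
\[
\frac{\Prb(S<1)-\Pi}{q}\,\ge\,u+\frac d{800}+(8m-2)V-o(d+u)\, .
\]
If $m\ge1/4$, the term involving $V$ is non-negative. If $m<1/4$, then~\eqref{identities} gives $\eta/x\ge1/2$. In that case $a\le2u$, and so $x\ge1/2$. By~\eqref{second} we have $\Var(T)\le ax/200$, whence $2V\le6a/(200x)\le u/8$. In both cases
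\[
\frac{\Prb(S<1)-\Pi}{q}\,\ge\,\frac u2+\frac d{1600}\, .
\]
If $u=d=0$, then $a=0$, $D=[n]$, $x=1$, and all weights equal $1$. This case was excluded, so the right-hand side is positive.
\end{proof}

\section{Proof of Theorem~\ref{main2}}

The idea is to condition on avoiding a few heavy elements. This lowers the mean enough for Lemma~\ref{bounded} to apply to the remaining ones.

\begin{proof}[Proof of Theorem~\ref{main2}]
List the elements in order of decreasing weight. Let $D$ be the longest initial segment, possibly empty, whose weights all exceed $8\lambda$ and for which $p(D)\le1/4$. Put $\mu_D=\sum_{i\in D}p_iw_i$, and let $\Delta$ be the largest of $8\lambda$ and the weights outside $D$. The event $E=\{B\cap D=\emptyset\}$ has probability at least $3/4$, so Lemma~\ref{avoid} gives
\[
\Exp(S)-\Exp(S\mid E)\,\ge\,\mu_D-\frac43\lambda\,p(D)\,\ge\,\frac56\mu_D\, .
\]
If $\Delta>8\lambda$, the first element $j$ outside $D$ has weight $\Delta$, and $p_j\le\lambda/\Delta<1/8$. The maximality of $D$ then gives $p(D)>1/8$, and so $\mu_D\ge\Delta/8$. If $\Delta=8\lambda$, then $\delta\lambda=\delta\Delta/8$. In either case
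\[
\Exp(S)+\delta\lambda\,\ge\,\Exp(S\mid E)+\frac{5\delta}{48}\,\Delta\, .
\]
Given $E$, the sample is strongly Rayleigh and its weights are at most $\Delta$. Lemma~\ref{bounded} now gives
\[
\Prb(S<\Exp(S)+\delta\lambda)\,\ge\,\frac34\cdot\frac{5\delta}{48}\cdot\frac1{20}\,=\,\frac\delta{256}\, .\qedhere
\]
\end{proof}

It remains to deduce Corollary~\ref{cor} from Theorem~\ref{main}.

\begin{proof}[Proof of Corollary~\ref{cor}]
For the first part we may assume that $p_iw_i>0$ for all $i$. Let $P(z)=g(1-zw_1,\ldots,1-zw_n)$. For non-real $z$, the arguments of $g$ all lie in the upper half-plane or all lie in the lower half-plane, so $P(z)\ne0$. For $z\le0$ we have $P(z)\ge1$, and $P(0)=1$. Hence $P(z)=\prod_j(1-z\mu_j)$ with $\mu_j>0$, and $\sum_j\mu_j=\Exp(S)$. By Theorem~\ref{main}, it suffices to show that $\lambda\le\max_j\mu_j$.

Fix $i$ and let $H(z)=\Exp\big(\prod_{j\in B_i}(1-zw_j)\big)/P(z)$. This is the value of $\partial_ig/(p_ig)$ at $(1-zw_1,\ldots,1-zw_n)$. The polynomial $g$ is affine in its $i$th variable and has no zero with all variables in the lower half-plane. Therefore $\Imag H(z)\ge0$ when $\Imag z>0$. A real rational function with this property, and with poles among the $1/\mu_j$, has the form
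\[
H(z)=\alpha+\beta z+\sum_j\frac{c_j}{1-z\mu_j}\, ,\quad\text{with }\,\beta,c_j\ge0\, .
\]
Since $H$ is positive on the negative axis, $\beta=0$ and $\alpha\ge0$. As $H(0)=1$, we get $\sum_jc_j\le1$. Consequently $\lambda_i=H'(0)=\sum_jc_j\mu_j\le\max_j\mu_j$.

For the second part we use the pipage rounding of Ageev and Sviridenko~\cite{AS}. On $[0,1]^n$, the function $f(y)=\Exp\big(\prod_{i\in B}(1-y_i)\big)$ is affine and non-increasing in each variable, and its mixed second derivatives are non-negative. Start from $y=w/t$, and raise coordinates until their sum is $l$. If some coordinate is fractional, then at least two are, and $f$ is concave along the line that moves mass between these two. So one of them can be made integral without increasing $f$. Repeating this step, we reach the indicator of a set $A$ of $l$ elements. Theorem~\ref{main} then gives $\Prb(S<t)\ge f(w/t)\ge\Prb(B\cap A=\emptyset)$.
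\end{proof}

\end{document}
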